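# Robust Dynamic Pricing and Inventory Control with no Backorders: Realized Profit, Feedback and Periodic Review

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-product fluid model of pricing and production of Adida and Perakis, in which demand is linear in the price and its intercept is subject to a budget of uncertainty. Their deterministic reformulation covers plans fixed in advance and replaces realized revenue by nominal revenue. We maximize the worst-case realized profit, and we allow feedback. For fixed plans, we obtain an exact deterministic problem with one additional monotone variable per product. If current demand is observed and holding costs satisfy an explicit upper bound, a second problem of the same form gives the optimal value over all adaptive policies, and a clairvoyant firm can guarantee no more. Both problems are solved to accuracy $\eta$ with $O(\eta^{-1/2})$ exact solutions of problems of nominal type. If in addition the demand coefficients have bounded variation, a firm that observes only its inventory, every $\delta$ time units, loses $O(\delta^{1/2})$. It loses $O(\delta^{2/3})$ when production costs are smooth and the optimal plan stays away from zero and from capacity. These two bounds require that prices above the choke price be allowed, or that planned sales be at least the width of the uncertainty interval. An example shows that both exponents and this threshold are sharp.

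## 1 Introduction

### 1.1 Motivation

A manufacturer that may not backlog orders has two defenses against uncertain demand. It can hold safety stock, or it can change prices and production as sales are observed. Adida and Perakis [1] analyzed the first defense in a fluid model with a shared production capacity. Their main result, Theorem 2 of [1], converts the robust problem into a deterministic one that is no harder than the nominal problem.

That result has two restrictions. First, revenue is evaluated at the nominal demand. The model with realized revenue is written down in Section 4.1 of [1], but is set aside as being of higher complexity, because the worst realization then depends on the prices. Second, all decisions are fixed at time zero. Both restrictions can be expensive, as we show in Sections 4.2 and 6. The goal of this paper is to remove them.

### 1.2 Some Related Literature and Contributions

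Budgets of uncertainty come from Bertsimas and Sim [8], and were applied to inventories by Bertsimas and Thiele [9]. Static robust counterparts of linear fluid models are derived by Bertsimas, Nasrabadi and Paschalidis [7] and by Ghate [12]. Adida and Perakis [2] extend [1] to a duopoly, and Friesz et al. [11] treat competitive robust pricing without replenishment. We do not consider competition or uncertain slopes.

Adjustable robust optimization was introduced by Ben-Tal et al. [5]. Bertsimas, Iancu and Parrilo [6] prove that affine policies are optimal for one-dimensional problems with box uncertainty. For the present problem, Adida and Perakis [3] compare open-loop and closed-loop models computationally. The closest recent work is by Ben-Gigi, Shindin and Shtern [4]. They control a linear fluid network from finitely many observations of its state, and optimize over affine controllers by a saddle-point method. Our guarantees are instead relative to all policies, in a model with nonlinear revenue.

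Several of our ingredients are known. Lemma 2 is an instance of duality for separated continuous linear programs [18], and our algorithm is the accelerated gradient method [17, 20]. The comparison of price setting with quantity setting under demand shocks is classical; see Klemperer and Meyer [15]. Tracking a reference trajectory is standard in differential games [16]. Our price rule and its analysis by a potential resemble cost-function market making, whose link with square-root regret is explained by Chen and Vaughan [10]. The balance that produces the exponent $2/3$ appears, for a stochastic queue, in Kim and Randhawa [14]. One of our lower bounds uses the moving-average demand process studied by Graves [13].

Our contributions are as follows.

1. We reformulate exactly the open-loop problem with realized revenue that was set aside in [1] (Theorem 1).
2. Under a bound on holding costs, we reformulate exactly the fully adaptive problem. It is optimal to commit to sales quantities and let prices absorb the shocks, with no safety stock (Theorem 2).
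3. For demand coefficients of bounded variation, we show that periodic observation of the inventory achieves this value up to $O(\delta^{1/2})$, or $O(\delta^{2/3})$ when production is flexible (Theorem 3). If the price cap of [1] is imposed, this requires a lower bound on planned sales.
4. We bound the number of problems of nominal type needed to solve either reformulation (Theorem 4).
5. We prove that no policy improves either exponent in general (Theorem 5).

To our knowledge, Theorems 2, 3 and 5 are the first exact reformulation and the first sharp rates for the closed-loop version of this model.

### 1.3 Structure of the Paper

Sections 2 and 3 set out the notation and the model. Section 4 derives the reformulations and the feedback rules, and Section 5 explains how to solve the reformulations. Section 6 treats an example, and Section 7 concludes. The appendices contain the algorithm and the lower bounds.

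## 2 Notations and Definitions

**Inputs**

- $[0,T]$: horizon; $i=1,\dots,N$: products;
- $K(t)$: shared capacity; $I_i^0$: initial inventory;
- $f_i$: production cost; $h_i(t)$: holding cost, with $H_i(t)=\int_t^T h_i$;
- $\alpha_i(t),\beta_i(t)$: nominal intercept and slope of demand;
- $\hat\alpha_i(t)$: largest deviation of the intercept; $\Gamma_i(t)$: budget of uncertainty.

**Outputs**

- $p_i(t),u_i(t),d_i(t),I_i(t)$: price, production rate, sales rate and inventory.

**Definitions**

Integrals without limits are over $[0,T]$. Relations between measurable functions hold almost everywhere. We write $\operatorname{clip}(y;l,r)$ for the projection of $y$ on $[l,r]$, and set

$$U=\Big\{u\ge0:\sum_i u_i\le K\Big\},\qquad Z_i=\Big\{0\le z_i\le1:\int_0^t z_i\le\Gamma_i(t)\ \ \forall t\Big\},\qquad Z=\prod_iZ_i .$$

The following assumption holds throughout.

**Assumption 1.** The functions $\alpha_i,\beta_i,\hat\alpha_i,h_i,K$ are continuous, with $\beta_i>0$, $0<\hat\alpha_i\le\alpha_i/2$ and $h_i,K,I_i^0\ge0$. Each $f_i$ is continuous, convex and nondecreasing on $[0,\infty)$. Each $\Gamma_i$ is Lipschitz, nondecreasing, and positive on $(0,T]$.

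## 3 The Demand Uncertainty Model and the Policies

As in [1], the uncertainty set is $\mathcal F=\{\epsilon:|\epsilon_i|/\hat\alpha_i\in Z_i\ \forall i\}$. Under $\epsilon\in\mathcal F$, sales, inventories and the realized profit are

$$d_i=(\alpha_i+\epsilon_i-\beta_ip_i)^+,\qquad I_i(t)=I_i^0+\int_0^t(u_i-d_i),\qquad \Pi=\sum_i\int\big(p_id_i-f_i(u_i)-h_iI_i\big).$$

A *policy* assigns measurable controls $(p,u)$ to every $\epsilon\in\mathcal F$, in such a way that $p\ge0$, $u\in U$ and $I\ge0$. Its *guarantee* is $\inf_{\epsilon\in\mathcal F}\Pi$. A policy is *capped* if, for every realization,

$$p_i\le(\alpha_i+\epsilon_i)/\beta_i. \tag{1}$$

Constraint (1) is imposed in [1]. Without it, a price above the choke price simply produces no sales.

A policy has *review period* $\delta\in(0,T]$ if, with $t_k=k\delta$, its controls on $[t_k,t_{k+1})$ depend only on the restriction of $\epsilon$ to $[0,t_k]$. It is *adaptive* if, for every $t$, its controls on $[0,t]$ depend only on the restriction of $\epsilon$ to $[0,t]$. We consider the supremum of the guarantees over four classes, with $\sup\emptyset=-\infty$:

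- $V_\delta$: capped policies with review period $\delta$;
- $V_\delta^+$: all policies with review period $\delta$;
- $V_0$: capped adaptive policies;
- $V^*$: all policies, including those that know $\epsilon$ in advance.

Thus $V_\delta\le V_\delta^+\le V^*$ and $V_\delta\le V_0\le V^*$. The value $V_T$ is that of the general model of [1, Section 4.1].

## 4 A Robust Optimization Approach

### 4.1 Preliminary Results

We use Sion's theorem [19]. A function on a product of two compact convex sets has a saddle point if it is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Bounded closed convex subsets of $L^2$ are weakly compact, and continuous concave functions on them are weakly upper semicontinuous.

**Lemma 1.** *Let $C$ be a bounded closed convex subset of a Hilbert space, let $\Phi$ be concave and continuous on $C$, and let $g_1,\dots,g_n$ be continuous affine maps from $C$ to the continuous functions on $[0,T]$. Let $x^*$ maximize $\Phi$ subject to all $g_j\ge0$. Suppose that, for some $M\ge0$,*

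$$\Phi(x)-M\sum_j\max_t\big(-g_j(x)(t)\big)^+\le\Phi(x^*)\qquad\forall x\in C. \tag{2}$$

*Then there are finite measures $\mu_j\ge0$ such that $\Phi+\sum_j\int g_j\,d\mu_j$ attains its maximum over $C$ at $x^*$, with value $\Phi(x^*)$.*

*Proof.* The left side of (2) is the minimum of $\Phi(x)+\sum_j\int g_j(x)\,d\mu_j$ over nonnegative measures of mass at most $M$. These form a weak\* compact convex set. Sion's theorem gives measures for which the expression is at most $\Phi(x^*)$ on $C$. At $x^*$ it is at least $\Phi(x^*)$. □

We verify (2) by *trimming*. Suppose $w\ge0$ and $\int_0^tw\le A(t)+\Delta$ for all $t$, where $A,\Delta\ge0$. Set $w$ to zero until its integral reaches $\Delta$. This changes $w$ by at most $\Delta$ in $L^1$, and its integral becomes $(\int_0^tw-\Delta)^+\le A(t)$.

For bounded measurable $c\ge0$ and nonincreasing $\lambda:[0,T]\to[0,\infty)$, define

$$\Psi_i(c)=\max_{z\in Z_i}\int cz,\qquad B_i(c,\lambda)=\Gamma_i(0)\lambda(0)+\int\big(\dot\Gamma_i\lambda+(c-\lambda)^+\big).$$

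**Lemma 2.** *We have $\Psi_i(c)=\min_\lambda B_i(c,\lambda)$. If $z$ and $\lambda$ are optimal, then $z=1$ where $c>\lambda$ and $z=0$ where $c<\lambda$.*

*Proof.* The superlevel sets of $\lambda$ are initial intervals. Integrating the budget constraint over them gives $\int\lambda z\le\Gamma_i(0)\lambda(0)+\int\dot\Gamma_i\lambda$ for $z\in Z_i$. Since $cz\le\lambda z+(c-\lambda)^+$, we get $\Psi_i\le B_i$.

Apply Lemma 1 with $C=\{0\le z\le1\}$, $\Phi(z)=\int cz$ and $g(z)(t)=\Gamma_i(t)-\int_0^tz$. Trimming gives (2) with $M=\|c\|_\infty$. For $\lambda(t)=\mu([t,T])$, the maximum of the Lagrangian over $C$ is $B_i(c,\lambda)$, so equality holds. For an optimal pair we must have $cz=\lambda z+(c-\lambda)^+$, which is the last claim. □

Both reformulations have the following form. A *plan* is a pair $x=(d,u)$, with inventory $I_i(t)=I_i^0+\int_0^t(u_i-d_i)$ and nominal profit

$$F(x)=\sum_i\int\Big(\frac{d_i(\alpha_i-d_i)}{\beta_i}-f_i(u_i)-h_iI_i\Big).$$

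Let $X$ be a nonempty closed convex set of plans with $0\le d\le\alpha$ and $u\in U$. Let $c_i(d_i)\ge0$ be affine in $d_i(t)$, with continuous coefficients and slope $\pm\hat\alpha_i/\beta_i$. Consider the deterministic fluid problem

$$\max\Big\{F(x)-\sum_iB_i\big(c_i(d_i),\lambda_i\big):\ x\in X,\ \ \lambda_i\ge0\text{ nonincreasing}\Big\}, \tag{3}$$

and put $L(x,z)=F(x)-\sum_i\int c_i(d_i)z_i$.

**Proposition 1.** *The function $L$ has a saddle point $(x^*,z^*)$ on $X\times Z$. Problem (3) has value $L(x^*,z^*)$, and its optimal plans are the first components of saddle points. The optimal $d^*$ is unique.*

*Proof.* Sion's theorem gives a saddle point. By Lemma 2, maximizing over $\lambda$ in (3) leaves $\min_{z\in Z}L(x,z)$. This function is concave in $x$, and strictly so between plans with different $d$. □

### 4.2 An Equivalent Open-Loop Formulation

Fix controls $(p,u)$, and let $d_i=\alpha_i-\beta_ip_i$ and $I_i$ denote the nominal sales and inventory.

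Constraint (1) holds for all realizations if and only if $d_i\ge\hat\alpha_i$. Indeed, suppose $d_i<\hat\alpha_i$ on a set of positive measure. For some $\tau>0$, that set has a subset in $[\tau,T]$ of positive measure at most $\Gamma_i(\tau)$. Taking $\epsilon_i=-\hat\alpha_i$ on this subset, and zero elsewhere, violates (1).

The realized inventory is then $I_i(t)-\int_0^t\epsilon_i$. It is nonnegative for all realizations if and only if

$$I_i(t)\ge J_i(t):=\Psi_i(\hat\alpha_i\mathbf 1_{[0,t]}).$$

The function $J_i$ depends only on the data. It is nondecreasing and Lipschitz, with $J_i(0)=0$. (In [1], only the budget constraint at time $t$ is used, which gives an upper bound on $J_i(t)$.)

By Fubini's theorem, the realized profit is $F(x)+\sum_i\int(p_i+H_i)\epsilon_i$. Its minimum over $\mathcal F$ is $F(x)-\sum_i\Psi_i(\hat\alpha_i(p_i+H_i))$. We therefore define

$$X^o=\{\hat\alpha\le d\le\alpha,\ u\in U,\ I\ge J\},\qquad c_i^o(d_i)=\hat\alpha_i\Big(\frac{\alpha_i-d_i}{\beta_i}+H_i\Big).$$

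**Theorem 1.** *The open-loop problem with realized revenue is feasible if and only if $X^o\ne\emptyset$. In that case it is equivalent to (3) with $(X^o,c^o)$, through $p_i=(\alpha_i-d_i)/\beta_i$. Moreover, for a saddle point $(x^*,z^*)$, the optimal controls solve the following problem with $z=z^*$:*

$$\begin{aligned}\max\ &\sum_i\int\big(p_i(\alpha_i'-\beta_ip_i)-f_i(u_i)-h_i\bar I_i\big)\\ \text{s.t. }\ &\dot{\bar I}_i=u_i-\alpha_i'+\beta_ip_i-D_i,\quad \bar I_i(0)=I_i^0,\quad \bar I_i\ge0,\\ &0\le p_i\le(\alpha_i'-\hat\alpha_i')/\beta_i,\quad u\in U,\end{aligned} \tag{4}$$

*where $\alpha_i'=\alpha_i-\hat\alpha_iz_i$, $\hat\alpha_i'=\hat\alpha_i(1-z_i)$ and $D_i=\dot J_i+\hat\alpha_iz_i$.*

*Proof.* The equivalence follows from the derivation above and Lemma 2. With $\bar I=I-J$, the feasible set of (4) is $X^o$, and its objective differs from $L(\cdot,z)$ by a constant. Proposition 1 gives the last claim. □

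Problem (4) has exactly the form of [1, Theorem 2]. That theorem corresponds to $z=0$.

**Remark.** Taking $z=0$ can forfeit almost all the profit. Consider one product with constant data, $\Gamma(t)=t$, ample capacity and negligible costs. Nominal revenue selects $p=\alpha/(2\beta)$, which guarantees $T\alpha(\alpha-2\hat\alpha)/(4\beta)$. The price $(\alpha-\hat\alpha)/(2\beta)$ guarantees $T(\alpha-\hat\alpha)^2/(4\beta)$. The ratio tends to zero as $\hat\alpha\to\alpha/2$.

### 4.3 An Equivalent Closed-Loop Formulation

A firm that observes demand can fix its sales and let the price vary. Its inventory is then certain, and only its revenue is exposed. This suggests the data

$$X^c=\{0\le d\le\alpha,\ u\in U,\ I\ge0\},\qquad c_i^c(d_i)=\hat\alpha_id_i/\beta_i .$$

The set $X^c$ contains the zero plan. Let $W$ be the value of (3) with these data. Fix a saddle point $(x^*,z^*)$, with inventory $I^*$, and put $\epsilon_i^*=-\hat\alpha_iz_i^*$.

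**Assumption 2.** For all $i$ and $t$, $\beta_i(t)H_i(t)\le\alpha_i(t)-2\hat\alpha_i(t)$.

This excludes holding costs so large that the firm would want to give stock away. It holds in the numerical example of [1].

**Proposition 2.** *Under Assumption 2, there are functions $q_i$ of bounded variation and nonincreasing functions $\lambda_i\ge0$ such that $u^*$ maximizes $\sum_i(q_iu_i-f_i(u_i))$ pointwise over the capacity constraints, and*

$$d_i^*=\tfrac12(\alpha_i+\epsilon_i^*-\beta_iq_i)^+\le\alpha_i-\hat\alpha_i, \tag{5}$$

$$d_i^*=\operatorname{clip}\Big(\frac{\beta_i\lambda_i}{\hat\alpha_i};\ \tfrac12(\alpha_i-\hat\alpha_i-\beta_iq_i)^+,\ \tfrac12(\alpha_i-\beta_iq_i)^+\Big). \tag{6}$$

*Proof.* Apply Lemma 1 with $\Phi=L(\cdot,z^*)$, $C=\{0\le d\le\alpha,\ u\in U\}$ and $g_i=I_i$. The function $\Phi$ is Lipschitz in $d$ for the $L^1$ norm. Trimming $d_i$, with $A(t)=I_i^0+\int_0^tu_i$, therefore gives (2).

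Put $q_i(t)=\mu_i([t,T])-H_i(t)$. Up to a constant, the Lagrangian is

$$\sum_i\int\Big(\frac{d_i(\alpha_i+\epsilon_i^*-d_i)}{\beta_i}-q_id_i+q_iu_i-f_i(u_i)\Big),$$

and $x^*$ maximizes it pointwise. Since $q_i\ge-H_i$, we have $\frac12(\alpha_i+\epsilon_i^*-\beta_iq_i)\le\frac12(\alpha_i+\beta_iH_i)\le\alpha_i-\hat\alpha_i$. This proves (5).

Next, $z_i^*$ attains $\Psi_i(\hat\alpha_id_i^*/\beta_i)$. Take $\lambda_i$ from Lemma 2. By (5), $d_i^*$ lies between the two bounds in (6). If $d_i^*>\beta_i\lambda_i/\hat\alpha_i$, then $z_i^*=1$ and $d_i^*$ equals the lower bound. If $d_i^*<\beta_i\lambda_i/\hat\alpha_i$, then $z_i^*=0$ and $d_i^*$ equals the upper bound. This proves (6). □

**Theorem 2.** *Under Assumption 2, $V_0=V^*=W$. This value is attained by the affine policy*

$$u_i=u_i^*,\qquad p_i=(\alpha_i+\epsilon_i-d_i^*)/\beta_i .$$

*Proof.* Under this policy, sales are $d^*$ and the inventory is $I^*\ge0$. The policy is capped because $d^*\ge0$, and its prices are nonnegative by (5). Its profit is

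$$F(x^*)+\sum_i\int\frac{d_i^*\epsilon_i}{\beta_i}\ \ge\ L\big(x^*,|\epsilon|/\hat\alpha\big)\ \ge\ W. \tag{7}$$

Conversely, run any policy against $\epsilon^*$. Its sales and production form a plan $x\in X^c$. Its revenue rate is $d_i(\alpha_i+\epsilon_i^*-d_i)/\beta_i$, also when $d_i=0$. Its profit is therefore $L(x,z^*)\le W$. □

### 4.4 Periodic Review

The policy of Theorem 2 needs the current value of $\epsilon$. A realization may be any measurable function in $\mathcal F$, so its past does not predict its present. We show that the inventory is nevertheless an adequate substitute.

**Assumption 3.** The functions $\alpha_i,\beta_i,\hat\alpha_i$ have bounded variation.

**Assumption 4** (flexible production). Each $f_i$ has a Lipschitz derivative on $[0,\max K]$. For some $\rho>0$, we have $d_i^*\ge\rho$, $u_i^*\ge\rho$ and $\sum_iu_i^*\le K-\rho$.

Under Assumptions 2 and 3, formula (6) gives a version of $d_i^*$ with bounded variation. If Assumption 4 also holds, Proposition 2 gives

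$$f_i'(u_i^*)=q_i=(\alpha_i+\epsilon_i^*-2d_i^*)/\beta_i, \tag{8}$$

so $\epsilon_i^*$ has such a version too. We use these versions below.

**Lemma 3.** *Let $Y:[0,T]\to[0,S]$ be Lipschitz, with $Y(0)=0$. Let $m(t,y)$ be continuous in $y$, with $|m|\le M_0$ and $|m(t,y)-m(t',y)|\le|A(t)-A(t')|$ for a nondecreasing function $A$. Then*

$$\Big|\int m(t,Y(t))\dot Y(t)\,dt\Big|\le\big(M_0+A(T)-A(0)\big)S.$$

*Proof.* Take a partition $0=\tau_0<\dots<\tau_n=T$, and replace $m(t,\cdot)$ by $m(\tau_j,\cdot)$ on $[\tau_j,\tau_{j+1})$. By the chain rule and summation by parts, the integral becomes

$$\int_0^{Y(T)}m(\tau_{n-1},y)\,dy+\sum_{j=1}^{n-1}\int_0^{Y(\tau_j)}\big(m(\tau_{j-1},y)-m(\tau_j,y)\big)\,dy,$$

which obeys the bound. As the mesh tends to zero, the modified integrand converges wherever $A$ is continuous. Dominated convergence completes the proof. □

**Theorem 3.** *Suppose Assumptions 2 and 3 hold. There is a constant $C$, independent of $\delta\in(0,T]$, such that:*

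*(a) $0\le W-V_\delta^+\le C\delta^{1/2}$;*

*(b) under Assumption 4, $0\le W-V_\delta^+\le C\delta^{2/3}$.*

*If $d_i^*\ge2\hat\alpha_i$ for all $i$, the same bounds hold for $V_\delta$. They are achieved by policies in which each product's controls depend only on time and on its own inventory at the last review.*

*Proof.* The left inequalities follow from Theorem 2. We construct the policies product by product and omit the index $i$. Let $b=2\max_{i,t}\hat\alpha_i(t)$, and let $\underline\beta,\overline\beta$ be the smallest and largest values of the $\beta_i(t)$.

*Step 1: the policy.* For a width $s>0$, we will choose a function $G(t,Y)$, continuous in $Y$, such that

$$|G|\le\hat\alpha,\qquad G=\hat\alpha\ \text{ for }Y\le b\delta,\qquad G=-\hat\alpha\ \text{ for }Y\ge b\delta+2s. \tag{9}$$

In part (a) take $\theta=0$. In part (b), let $\Lambda$ be a common Lipschitz constant of the $f_i'$, and fix $\theta\in(0,\frac12]$ with $\theta b\le\rho/N$ and $2\Lambda\theta\overline\beta\le1$.

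Let $Y=I-I^*$ be the surplus inventory. For $t\in[t_k,t_{k+1})$ put

$$v=G(t,Y(t_k)),\qquad y=v-\epsilon^*,\qquad \bar d=d^*+\theta y,$$

and use the controls

$$u=u^*+\theta y,\qquad p=(\alpha+v-\bar d)/\beta .$$

The firm thus prices as if the shock were $v$ and its sales target were $\bar d$.

*Step 2: feasibility.* Since $|y|\le b$, we have $\bar d\ge0$, and the production vector lies in $U$. Also

$$\beta p=\alpha-d^*+(1-\theta)v+\theta\epsilon^*\in[\alpha-d^*-\hat\alpha,\ \alpha-d^*+\hat\alpha].$$

Hence $p\ge0$ by (5), and the policy is capped if $d^*\ge2\hat\alpha$.

Sales are $d=(\bar d+\epsilon-v)^+$, so

$$\dot Y=\bar d-d=\min\{v-\epsilon,\ \bar d\}\in[-b,b]. \tag{10}$$

If $Y(t_k)\le b\delta$, then $v=\hat\alpha$ and $Y$ does not decrease during period $k$. Otherwise it decreases by at most $b\delta$. If $Y(t_k)\ge b\delta+2s$, then $v=-\hat\alpha$ and $Y$ does not increase. Otherwise it increases by at most $b\delta$. Starting from $Y(0)=0$, induction gives

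$$0\le Y\le S:=2s+2b\delta .$$

In particular $I\ge I^*\ge0$, so there are no backorders.

*Step 3: the profit.* Define

$$m(t,Y)=\big(\alpha-2d^*+(1-\theta)G(t,Y)+\theta\epsilon^*\big)/\beta ,$$

so that $p-d^*/\beta=m(t,Y(t_k))$. By (10), $d=d^*+\theta y-\dot Y$ and $v-\epsilon\ge\dot Y$. Therefore

$$\begin{aligned}pd&=\frac{d^*(\alpha+\epsilon-d^*)}{\beta}+\frac{d^*}{\beta}(v-\epsilon-\theta y)+p(\theta y-\dot Y)\\&\ge\frac{d^*(\alpha+\epsilon-d^*)}{\beta}+m(t,Y(t_k))(\theta y-\dot Y).\end{aligned} \tag{11}$$

Put $\kappa=\theta/(4\overline\beta)$. If $\theta>0$, then (8) gives $m(t,Y(t_k))=f'(u^*)+(1-\theta)y/\beta$. Hence

$$\theta y\,m(t,Y(t_k))-f(u)+f(u^*)\ \ge\ \Big(\frac{\theta(1-\theta)}\beta-\frac{\Lambda\theta^2}2\Big)y^2\ \ge\ \kappa y^2. \tag{12}$$

If $\theta=0$, all terms in (12) vanish.

For both choices of $G$ below, the increments of $G$ in $t$ are dominated by those of a nondecreasing function that is independent of $Y$, $s$ and $\delta$. The same is then true of $m$. Lemma 3 gives $|\int m(t,Y(t))\dot Y|\le MS$, with $M$ independent of $s$, $\delta$ and $\epsilon$.

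Write $\Delta G=G(t,Y(t))-G(t,Y(t_k))$. Replacing $Y(t_k)$ by $Y(t)$ in the term $m\dot Y$ of (11) changes it by at most $b|\Delta G|/\underline\beta$. The surplus costs at most $H(0)S$ to hold. Combining these bounds with (7), (11) and (12), we obtain for every realization

$$W-\Pi\le\sum_i\Big\{\big(M+H(0)\big)S+\int\Big(\frac b{\underline\beta}|\Delta G|-\kappa y^2\Big)\Big\}. \tag{13}$$

*Step 4: part (a).* Take

$$G(t,Y)=\hat\alpha(t)\operatorname{clip}\big((s+b\delta-Y)/s;-1,1\big).$$

This satisfies (9), and $|\Delta G|\le b^2\delta/(2s)$. The right side of (13) is $O(s+\delta+\delta/s)$. Choose $s=\delta^{1/2}$.

*Step 5: part (b).* We use a rule that is flat near $y=0$, and steep only where the gain $\kappa y^2$ pays for it. Set

$$a=\max\{4b^2,\ 8b^2/(\kappa\underline\beta)\},\qquad s=\delta^{2/3},\qquad r=a\delta/s=a\delta^{1/3}.$$

We may assume $r\le b$, since part (a) covers the remaining values of $\delta$ after enlarging $C$. Let $\psi$ be the odd function with

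$$\psi(x)=\min\Big\{b,\ \frac{a\delta}{s-x}-r\Big\}\ \text{ for }0\le x<s,\qquad\psi(x)=b\ \text{ for }x\ge s.$$

Take

$$G(t,Y)=\operatorname{clip}\big(\epsilon^*(t)+\psi(s+b\delta-Y);-\hat\alpha(t),\hat\alpha(t)\big).$$

This satisfies (9), and its increments in $t$ are bounded by those of $\epsilon^*$ and $\hat\alpha$ together.

Fix $t$, and consider the Lipschitz function $\chi(Y)=G(t,Y)-\epsilon^*(t)$. For almost every $Y$, either $\chi'(Y)=0$ or neither truncation is active. In both cases

$$|\chi'|\le(|\chi|+r)^2/(a\delta).$$

So $1/(|\chi|+r)$ is Lipschitz with constant $1/(a\delta)$. Recall that $\chi(Y(t_k))=y$ and $|y|+r\le2b$. Within distance $b\delta$ of $Y(t_k)$, the function $1/(|\chi|+r)$ changes by at most

$$\frac ba\le\frac1{4b}\le\frac1{2(|y|+r)}.$$

Hence $|\chi|+r\le2(|y|+r)$ on that interval, and

$$|\Delta G|\le b\delta\cdot\frac{4(|y|+r)^2}{a\delta}\le\frac{8b}a(y^2+r^2).$$

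By the choice of $a$, the integrand in (13) is at most $\kappa r^2$. Both $S$ and $r^2$ are $O(\delta^{2/3})$, which proves (b). □

## 5 Solution of the Robust Formulations

For a fixed $z\in Z$, maximizing $L(\cdot,z)$ is a problem of *nominal type*. In the open-loop case it is problem (4). In the closed-loop case, under Assumption 2, the proof of (5) applies to every $z$ and shows that the maximizer satisfies $d\le\alpha-\hat\alpha$. The problem is then the nominal problem of [1], with intercept $\alpha-\hat\alpha z$.

Appendix A describes an iteration that alternates one such problem with a projection on each $Z_i$. A projection is itself a one-product problem with quadratic cost, in which the unspent budget $\Gamma_i(t)-\int_0^tz_i$ is an inventory that must stay nonnegative.

**Theorem 4.** *After $k\ge1$ iterations, the algorithm of Appendix A returns a feasible plan whose value in (3), maximized over $\lambda$, is within*

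$$\frac1{(k+1)^2}\sum_i\Gamma_i(T)\max_t\frac{\hat\alpha_i(t)^2}{\beta_i(t)}$$

*of the optimum.*

Accuracy $\eta$ therefore takes $O(\eta^{-1/2})$ iterations. This counts exact solutions of subproblems, whose coefficients need not be continuous. It is not a bound on arithmetic operations.

## 6 An Example

### 6.1 Choice of Parameters

Take one product, with a constant capacity $K>0$ and

$$T=2,\quad\alpha=25/2,\quad\beta=\hat\alpha=h=1,\quad f(u)=u^2,\quad I^0=0,\quad\Gamma\equiv1 .$$

Assumptions 1–3 hold. Let $\omega=\min\{K,3\}$. The plan $d=u=\omega$ satisfies $L\ge24\omega-4\omega^2$ for every $z\in Z$.

Conversely, let a plan have mean sales $\bar d$. Its mean production is at least $\bar d$, so $\bar d\le K$. By Jensen's inequality it earns at most $24\bar d-4\bar d^2$ against $z\equiv\frac12$. Hence

$$d^*=u^*=\omega,\qquad W=24\omega-4\omega^2.$$

For $K\ge2$ we have $d^*\ge2\hat\alpha$, and for $K=4$ Assumption 4 holds.

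### 6.2 Results

For $K=2$, feedback more than doubles the guarantee. A capped open-loop plan must survive $\epsilon=\mathbf 1_{[0,1]}$. If its mean sales under $\epsilon\equiv-\frac12$ are $\bar d$, its mean production must therefore be at least $\bar d+1$. Thus $\bar d\le1$, and

$$V_T\le\max_{0\le\bar d\le1}2\big(\bar d(12-\bar d)-(\bar d+1)^2\big)=14,\qquad\text{whereas }V_0=32 .$$

The same example shows that Theorem 3 is sharp in three respects.

**Theorem 5.** *In this example, for $0<\delta\le\frac12$:*

*(a) if $K=2$, then $W-V_\delta^+\ge\delta^{1/2}/512$;*

*(b) if $K=4$, then $W-V_\delta^+\ge\delta^{2/3}/4608-14\delta$;*

*(c) if $K<2$, so that $d^*=K<2\hat\alpha$, then $V_\delta=-\infty$.*

*Consequently, as $\delta\to0$, both $W-V_\delta$ and $W-V_\delta^+$ are $\Theta(\delta^{1/2})$ for $K=2$ and $\Theta(\delta^{2/3})$ for $K=4$.*

The proof is in Appendix B. The lower bounds cover all policies with review period $\delta$, including those that observe the entire past realization.

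## 7 Conclusion

The robust pricing and inventory problem of [1] keeps a deterministic equivalent when revenue is realized. Under a bound on holding costs, it also keeps one when policies are fully adaptive. Each equivalent adds one monotone variable per product to the nominal problem. Under the conditions of Theorem 3, periodic inventory feedback approaches the clairvoyant guarantee at the rate $\delta^{1/2}$, or $\delta^{2/3}$ when production can also respond, and these rates cannot be improved in general. We have not determined the limit of $V_\delta$ for capped policies when planned sales fall below $2\hat\alpha$. Theorem 5(c) shows that it can differ from $W$.

## A Appendix: Algorithm

**Input:** the data $(X,c)$ of problem (3). Put $Q(z)=\sum_i\int\hat\alpha_i^2z_i^2/(4\beta_i)$.

**Initialization:** $z^0=w^0=0$ and $\gamma_0=1$; $\bar x^0$ is arbitrary. For $k\ge1$, define $\gamma_k\in(0,1)$ by $(1-\gamma_k)/\gamma_k^2=1/\gamma_{k-1}^2$.

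**Iteration $k=0,1,\dots$:**

1. Let $y^k=(1-\gamma_k)z^k+\gamma_kw^k$, and find $x^k$ maximizing $L(\cdot,y^k)$ over $X$.
2. Find $w^{k+1}$ minimizing $L(x^k,w)+\gamma_kQ(w-w^k)$ over $w\in Z$.
3. Let $z^{k+1}=(1-\gamma_k)z^k+\gamma_kw^{k+1}$ and $\bar x^{k+1}=(1-\gamma_k)\bar x^k+\gamma_kx^k$.

**Output:** the averaged plan $\bar x^k$.

*Proof of Theorem 4.* We follow the standard argument [20]. Let $\varphi(z)=\max_XL(\cdot,z)$. Strong concavity in $d$ gives

$$L(x,y^k)\le L(x^k,y^k)-\sum_i\int(d_i-d_i^k)^2/\beta_i\qquad\forall x\in X.$$

As $c_i$ has slope $\pm\hat\alpha_i/\beta_i$, it follows that

$$L(x,z)-L(x^k,z)\le\sum_i\int\frac{\hat\alpha_i|d_i-d_i^k||z_i-y_i^k|-(d_i-d_i^k)^2}{\beta_i}\le Q(z-y^k).$$

Take $z=z^{k+1}$, for which $z^{k+1}-y^k=\gamma_k(w^{k+1}-w^k)$. By the optimality of $w^{k+1}$, for every $w\in Z$,

$$\begin{aligned}\varphi(z^{k+1})&\le(1-\gamma_k)\varphi(z^k)+\gamma_k\big[L(x^k,w^{k+1})+\gamma_kQ(w^{k+1}-w^k)\big]\\&\le(1-\gamma_k)\varphi(z^k)+\gamma_kL(x^k,w)+\gamma_k^2\big[Q(w-w^k)-Q(w-w^{k+1})\big].\end{aligned}$$

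Let $\Delta_k=\varphi(z^k)-L(\bar x^k,w)$. By concavity of $L$ in $x$,

$$\Delta_{k+1}\le(1-\gamma_k)\Delta_k+\gamma_k^2\big[Q(w-w^k)-Q(w-w^{k+1})\big].$$

Dividing by $\gamma_k^2$ and summing gives $\Delta_k\le\gamma_{k-1}^2Q(w)$. Since $1/\gamma_k\ge1/\gamma_{k-1}+\frac12$, we have $\gamma_{k-1}\le2/(k+1)$. Finally, $\varphi(z^k)$ is at least the value of (3), and $\int w_i^2\le\Gamma_i(T)$. Maximizing over $w$ proves the theorem. □

## B Appendix: Lower Bounds for the Example

We prove Theorem 5. The symbols introduced here are local to this appendix.

**Part (c).** The price in the first period is chosen without information. By the argument of Section 4.2, a capped policy has $p\le\alpha-\hat\alpha$ there. The realization $\epsilon=\mathbf 1_{[0,\delta]}$ then creates demand at rate at least $2>K$, and the inventory becomes negative.

**A common construction.** Let $K\in\{2,4\}$, and fix a policy with review period $\delta$. Write $\epsilon=e-\frac12$. Every $e$ with $|e|\le\frac12$ and $\int e=0$ gives a realization in $\mathcal F$.

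Put $y=\omega-d$, $w=u-\omega$ and $Y(t)=\int_0^ty$, so that $\dot I=y+w$. The revenue rate is $d(12+e-d)$. Expanding it and the production cost gives

$$W-\Pi=(12-4\omega)Y(2)+2\omega I(2)+\int\big(ey+y^2+w^2+I\big). \tag{14}$$

Let $n=\lfloor1/\delta\rfloor\ge2$, so that $\frac12\le t_n\le1$. Let $\xi_0,\dots,\xi_{n-1}$ be independent uniform signs, and let $E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. Choose

$$e=m_k+\sigma\xi_k\ \text{ on }[t_k,t_{k+1}),\ k<n,\qquad e=\bar e:=-\frac1{2-t_n}\int_0^{t_n}e\ \text{ on }[t_n,2].$$

Here $\sigma>0$ is a constant, $m_k$ is a function of the earlier signs, and $|m_k|+\sigma\le\frac12$. Then $|\bar e|\le\frac12$ and $\int e=0$. It suffices to bound the expectation of (14) from below.

The controls in period $k$ do not depend on $\xi_k$. At each time in that period, sales therefore take one of the two values $(12+m_k\pm\sigma-p)^+$. Hence $y=\bar y-\tau\xi_k$, where $\bar y$ and $\tau\in[0,\sigma]$ are determined by the earlier signs. If $\tau<\sigma$, the smaller sales value is zero, so $\bar y=\omega-\tau$. We have shown that

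$$E_k[\sigma\xi_ky+y^2]=\bar y^2-\tau(\sigma-\tau),\qquad\text{and either }\tau=\sigma\text{ or }\bar y\ge\tfrac32. \tag{15}$$

Note also that $\tau(\sigma-\tau)\le\frac1{16}$.

**Part (a).** Here $\omega=K=2$, so $w\le0$ and $Y\ge I\ge0$. Let $\sigma=\frac18$, $\ell=\lceil\sqrt{2n}\,\rceil\le2\sqrt n$ and $m_0=\frac14$. Define $m_{k+1}=m_k+\gamma_k\xi_k$, where $\gamma_k=1/(8\ell)$ if $|m_k-\frac14|<\frac18$, and $\gamma_k=0$ otherwise.

Then $m_k\in[\frac18,\frac38]$, so $e\ge0$ before $t_n$ and $\bar e\le0$. By Kolmogorov's inequality, $P(\gamma_k=0)\le n/\ell^2\le\frac12$. In both cases of (15),

$$E_k[ey+y^2-m_{k+1}y]=\bar y^2-\tau(\sigma-\tau)+\gamma_k\tau\ge\gamma_k\sigma .$$

Summation by parts gives

$$\sum_{k<n}m_{k+1}\big(Y(t_{k+1})-Y(t_k)\big)=m_nY(t_n)-\sum_{k<n}Y(t_k)\gamma_k\xi_k,$$

and the last sum has mean zero. Dropping nonnegative terms in (14), we get

$$E[W-\Pi]\ge\frac{t_n\sigma}{16\ell}+E\big[(4+\bar e)Y(2)+(m_n-\bar e)Y(t_n)\big]\ge\frac{t_n}{128\ell}\ge\frac{\delta^{1/2}}{512}.$$

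**Part (b).** Here $\omega=3$. Take $m_k=0$ and $\sigma=\frac12$. On $[t_n,2]$ we have $ey+y^2\ge-\bar e^2/4$, whose integral has expectation at least $-\delta/16$. Before $t_n$, (15) gives

$$E_k[ey+y^2]\ge\bar y^2/2,\qquad y\le2|\bar y|-\xi_k/2 .$$

Let $A_k$ be the average of $2|\bar y|+|w|$ over period $k$. It is determined by the earlier signs. With $I_k=I(t_k)$, the bound on $y$ and the Cauchy–Schwarz inequality give

$$I_{k+1}\le I_k+\delta A_k-\frac{\delta\xi_k}2,\qquad\delta A_k^2\le9\int_{t_k}^{t_{k+1}}\Big(\frac{\bar y^2}2+w^2\Big).$$

Since $d\le13$, we have $I\ge I_k-13\delta$ in period $k$. Thus (14) yields

$$E[W-\Pi]\ge\delta\sum_{k<n}E\big[A_k^2/9+I_k\big]-14\delta. \tag{16}$$

Let $s=\delta^{2/3}$, $\zeta=\delta/(16s)$ and $R_k=\exp(-I_k/s)$. The no-backorder constraint gives $R_k\le1=R_0$. Using $\log\cosh x\ge x^2/4$ for $|x|\le1$, and then $\exp x\ge1+x$,

$$E_kR_{k+1}\ge R_k\exp(-\delta A_k/s)\cosh\frac\delta{2s}\ge R_k\Big(1+\frac\delta s(\zeta-A_k)\Big).$$

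Taking expectations and summing shows that $\sum_kE[R_k(A_k-\zeta)]\ge0$. Therefore

$$\sum_kE[A_k^2]\ge\sum_kE[R_kA_k^2]\ge\sum_kE\big[R_k\big(\zeta^2+2\zeta(A_k-\zeta)\big)\big]\ge\zeta^2\sum_kE[R_k].$$

Now $\zeta^2/9=s/2304$ and $R_k+I_k/s\ge1$. Substituting in (16),

$$E[W-\Pi]\ge\frac{t_ns}{2304}-14\delta\ge\frac{\delta^{2/3}}{4608}-14\delta .$$

The last assertion of Theorem 5 follows from these bounds, Theorem 3 and $V_\delta\le V_\delta^+$. □
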